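# A Short Proof of Consistency for Community Detection in Partial Correlation Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Blockbuster algorithm of Brownlees, Guðmundsson and Lugosi finds the communities of an unobserved random graph from a Gaussian sample. Their main theorem bounds the fraction of misclustered vertices by $O(n/T+\log n/(n\rho_n))$. We give a short proof from first principles. A single moment count controls both the edges and the degrees of the graph, and replaces the matrix concentration theory behind the original argument. The proof gives a finite-sample bound with explicit constants. It also shows that strong common factors do not slow the rate.

**Keywords:** Community Detection, Partial Correlation Networks, Spectral Clustering, Method of Moments

**JEL:** C3, C38, C55

## 1 Introduction

Large panels often contain groups of closely related variables, while the network that links them is hidden. Brownlees, Guðmundsson, and Lugosi (2016), hereafter BGL, model this with a Gaussian vector whose concentration matrix is built from the Laplacian of a degree-corrected stochastic block model. Their Theorem 1 shows that spectral clustering of the sample covariance matrix recovers the groups.

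In this work we give a simpler proof of that theorem. The deepest ingredient of the original is the concentration of the normalised Laplacian, due to Oliveira (2009). It rests on a Freedman inequality for matrix martingales, a matrix variance calculation and a separate Chernoff bound for the degrees. We replace all three by one count. The moments of the centred adjacency matrix are sums over walks, those of the centred degrees are sums over stars, and the same few lines bound both.

The other steps are short as well. We whiten the sample, so that an exact identity takes care of inverting the covariance matrix. We then pass from matrices to misclustered vertices in one deterministic lemma. Beyond basic linear algebra, the whole proof uses only Markov's inequality, the chi-squared moment generating function and a comparison of volumes.

As an extension we treat the model with common factors. The same three lemmas remove the factor $\|\Sigma\|^2$ from Theorem 3 of BGL.

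Our argument draws on three lines of research. The first is the trace method (Füredi and Komlós, 1981; Lu and Peng, 2013). The device of weighting steps by degrees and labelling them new or old is taken from Hsieh, Kothari, and Mohanty (2022, Lemma 2.6), who use it for deterministic hypergraphs. What we add is its adaptation to the edges and degrees of a random graph at once. The second is covariance estimation, where whitening and nets are standard (Vershynin, 2010). The third is spectral clustering. Our deterministic lemma condenses arguments of Rohe, Chatterjee, and Yu (2011), Lei and Rinaldo (2015) and Yu, Wang, and Samworth (2015), and we claim no novelty for it. Recently, Martin *et al.* (2026) have studied a related autoregressive model by means of a matrix Bernstein inequality.

Section 2 sets out the model and the theorem, Section 3 adds common factors and Section 4 concludes. All proofs are in Appendix A.

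## 2 Methodology

### 2.1 A Partial Correlation Network Model with Communities

Each vertex $i\in\{1,\dots,n\}$ has a weight $\theta_i>0$ and a label $z_i\in\{1,\dots,k\}$, and every label occurs. Put $\Theta=\operatorname{diag}(\theta_i)$ and $Z_{is}=\mathbb 1_{z_i=s}$. Let $B$ be a positive definite $k\times k$ matrix with non-negative entries such that $p_{ij}=\theta_iB_{z_iz_j}\theta_j\le1$.

**Definition 1.** *Let $A$ be symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ for $i\le j$, and let $D$ be the diagonal matrix of its row sums. For $\sigma^2,\phi>0$ set*

$$L=I-D^{-1/2}AD^{-1/2},\qquad K=(I+\phi L)/\sigma^2,$$

*where $0^{-1/2}=0$. Given $A$, the observations $Y_1,\dots,Y_T$ are i.i.d. $N(0,K^{-1})$.*

Replacing $A$ by $\mathcal A=(p_{ij})$ gives the population matrices $\mathcal D=\operatorname{diag}(\bar d_i)$, $\mathcal L$ and $\mathcal K$. We find their structure by substitution, as in Qin and Rohe (2013). Let $w_s=\sum_{i:z_i=s}\theta_i$, so that $\bar d_i=\theta_i(Bw)_{z_i}$, and define

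$$H=\Theta^{1/2}Z\operatorname{diag}(w_s)^{-1/2},\qquad \Gamma=\operatorname{diag}\big(w_s/(Bw)_s\big)^{1/2}.$$

Then

$$H'H=I,\qquad \mathcal L=I-H(\Gamma B\Gamma)H'. \tag{1}$$

Since $\Gamma B\Gamma$ is positive definite, the eigenvectors for the $k$ smallest eigenvalues of $\mathcal K$ form a matrix $\mathcal U=HV$ with $V$ orthogonal. Row $i$ of $\mathcal U$ is $\sqrt{\theta_i/w_{z_i}}$ times row $z_i$ of $V$.

### 2.2 The Blockbuster Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Row $i$ of a matrix $M$ is $M_{i\bullet}$, and its $j$-th smallest eigenvalue is $\lambda_j(M)$.

**Algorithm 1** (BGL).

1. Let $\widehat U$ hold orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat\Sigma=T^{-1}\sum_tY_tY_t'$.
2. Scale the rows of $\widehat U$ to unit length to obtain $\widehat X$. A zero row may be replaced by any unit vector.
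3. Let $\widehat C$ minimise $\|\widehat X-C\|_F$ over matrices $C$ with at most $k$ distinct rows. Group the vertices whose rows in $\widehat C$ agree.

### 2.3 Theory

We measure the error exactly as BGL do. Take a singular value decomposition $\mathcal U'\widehat U=F\Psi G'$, and put $\mathcal O=FG'$, $\mathcal C=ZV\mathcal O$ and

$$\mathscr M=\Big\{i:\ \|\widehat C_{i\bullet}-\mathcal C_{i\bullet}\|\ge\sqrt{1/2}\Big\}. \tag{2}$$

The $k$ distinct rows of $\mathcal C$, the population centroids, lie at distance $\sqrt2$ from one another. Hence for $i\notin\mathscr M$ the one nearest to $\widehat C_{i\bullet}$ is that of community $z_i$.

The bound involves three features of the model,

$$\bar d_{\min}=\min_i\bar d_i,\qquad \gamma=\lambda_1(\Gamma B\Gamma),\qquad \mu=n\min_i\theta_i/w_{z_i}.$$

BGL take $B$ proportional to a rate $\rho_n$ and work in the regime

$$k,\phi\ \text{fixed},\qquad \bar d_{\min}=\Omega(n\rho_n),\qquad \gamma=\Omega(1),\qquad \mu=\Omega(1). \tag{3}$$

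These conditions are implicit in their statement and are used in their proof, as we explain in Section 2.4. The finite-sample bound below does not need them.

**Theorem 1** (Misclustered Vertices). *In the model of Definition 1, for all positive integers $n$, $T$ and $m$, with probability at least $1-2n8^{-m}-2^{1-n}$,*

$$\frac{|\mathscr M|}{n}\le\frac{256k}{\mu\gamma^2}\left(20\Big(2+\frac1\phi\Big)\sqrt{\frac nT}+32\sqrt{\frac m{\bar d_{\min}}}\right)^2. \tag{4}$$

*In particular, under (3), with probability $1-O(1/n)$,*

$$\frac{|\mathscr M|}{n}=O\left(\frac nT+\frac{\log n}{n\rho_n}\right). \tag{5}$$

Statement (5) is Theorem 1 of BGL. We establish it with one lemma for each source of randomness and one for the algorithm. The first is, up to constants, the Laplacian bound of Oliveira (2009), and its proof is our main simplification.

**Lemma 1** (Graph). *For every integer $m\ge1$, with probability at least $1-2n8^{-m}$,*

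$$\|L-\mathcal L\|\le32\sqrt{m/\bar d_{\min}}.$$

The second bounds the sampling error directly in terms of the concentration matrix.

**Lemma 2** (Sample). *Let $K$ be any positive definite matrix, let $Y_1,\dots,Y_T$ be i.i.d. $N(0,K^{-1})$ and let $T\ge400n$. With probability at least $1-2^{1-n}$, the matrix $\widehat\Sigma$ is invertible and*

$$\|\widehat\Sigma^{-1}-K\|\le20\|K\|\sqrt{n/T}.$$

The third turns a matrix error into a number of vertices.

**Lemma 3** (Clustering). *Let $M$ and $\widehat M$ be symmetric $n\times n$ matrices and $\mathcal I$ a set of $k$ indices. Suppose that $\mathcal U=HV$ and $\widehat U$ hold orthonormal eigenvectors of $M$ and $\widehat M$, respectively, for the eigenvalues indexed by $\mathcal I$. Suppose also that $|\lambda_j(M)-\lambda_l(M)|\ge g>0$ whenever $j\in\mathcal I$ and $l\notin\mathcal I$. Then steps 2 and 3 of Algorithm 1 give*

$$\frac{|\mathscr M|}{n}\le\frac{256k}{\mu g^2}\|\widehat M-M\|^2.$$

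### 2.4 Discussion

Regime (3) adds nothing to what BGL use. In the proof of their Theorem 2, on which their Theorem 1 rests, they set $\bar d_{\min}=\Omega(n\rho_n)$ and absorb $k$ and the eigenvalue gap $\phi\gamma/\sigma^2$ into the constants. They also take the reciprocal of the shortest row length of $\mathcal U$ to be $O(\sqrt n)$, which says that $\mu=\Omega(1)$.

For example, let $B/\rho_n$ be a fixed matrix, let the $\theta_i$ be bounded below and let every $w_s$ be of order $n$. Then $(Bw)_s$ is of order $n\rho_n$ and $\gamma\ge\lambda_1(B)\min_sw_s/(Bw)_s$, so the three lower bounds in (3) hold. Individual weights may be unbounded. Some such conditions are unavoidable: if $\phi=0$, or if the weights are so small that the graph is empty, the sample says nothing about the labels.

Definition 1 allows loops, as does the identity $\mathbb EA=\Theta ZBZ'\Theta$ in BGL. Deleting them moves the matrices $W$ and $\Delta$ in the proof of Lemma 1 by at most $1/\bar d_{\min}$ in norm, which affects only the constant.

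The other routes to Lemma 1 that we know of require more. Chung and Radcliffe (2011), like Oliveira, first prove an exponential inequality for sums of random matrices. The elementary treatment of such sums by Tropp (2015) goes through symmetrisation and the matrix Khintchine inequality. Lu and Peng (2013) use a fine enumeration of walks and need $\bar d_{\min}\gg\log^4n$, which excludes part of the range of BGL. Lei and Rinaldo (2015) use a discrepancy argument, and Bandeira and van Handel (2016) a comparison with Gaussian matrices. Each route needs a further argument for the degrees. The last three can save a logarithm, but (5) allows that logarithm, and this is why a crude count suffices.

Lemma 3 also avoids the comparison of row-normalising matrices that leads to equation (14) of BGL. The product bound used there contains two norms, each at least $\sqrt{n/k}$, and only one is carried forward. Normalising one row at a time removes this difficulty.

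## 3 Extension to Common Factors

BGL also study observations that, given $A$, have covariance $\Sigma=K^{-1}+QQ'$, where $Q=[q_1,\dots,q_R]$ is a fixed matrix of loadings. Their algorithm then skips the $R$ leading eigenvectors of $\widehat\Sigma$ and uses the next $k$. We keep their assumptions, reading their strict lower bound on the loadings as uniform in $n$.

**Theorem 2.** *Assume (3). Suppose that the $q_r$ are mutually orthogonal, that $Q'\mathcal U=0$, and that $\|q_r\|^2/\sigma^2\ge\phi/(1+\phi)+\kappa$ for all $r$ and a fixed $\kappa>0$. Then (5) holds with probability $1-O(1/n)$.*

Theorem 3 of BGL has $\|\Sigma\|^2n/T$ in place of $n/T$. When $\|q_1\|^2$ is of order $n$, their bound needs $T/n^3\to\infty$ for consistency, whereas Theorem 2 needs only $T/n\to\infty$.

## 4 Conclusion

The consistency of Blockbuster follows from a moment count, a chi-squared tail bound and a few lines of linear algebra. The argument covers heterogeneous degrees and the whole sparsity range of the original theorem, and it carries over to common factors with no loss in the rate.

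## A Proofs

We use Weyl's inequality, $|\lambda_j(\widehat M)-\lambda_j(M)|\le\|\widehat M-M\|$ for symmetric matrices (Bhatia, 1997, Chapter III). Also, $|x'Ax|\le\sum_{i,j}A_{ij}(x_i^2+x_j^2)/2=x'Dx$, and likewise for $\mathcal A$, so

$$\|I-L\|\le1,\qquad\|I-\mathcal L\|\le1. \tag{6}$$

**Proof of Lemma 1.** Put $\eta=8\sqrt{m/\bar d_{\min}}$. The claim is that $\|L-\mathcal L\|\le4\eta$, so by (6) we may assume $\eta\le1$. Consider the symmetric matrices

$$W=\mathcal D^{-1/2}(A-\mathcal A)\mathcal D^{-1/2},\qquad\Delta=\mathcal D^{-1}(D-\mathcal D).$$

As $W$ is similar to $\mathcal D^{-1}(A-\mathcal A)$, both $\mathbb E\operatorname{tr}W^{2m}$ and $\mathbb E\operatorname{tr}\Delta^{2m}$ have the form

$$\sum_{i_0,\dots,i_{2m}}\mathbb E\prod_{t=1}^{2m}\frac{A_{j_ti_t}-p_{j_ti_t}}{\bar d_{j_t}}. \tag{7}$$

For $W$ the sum is over closed walks, with $j_t=i_{t-1}$ and $i_{2m}=i_0$. For $\Delta$ it is over stars, with $j_t=i_0$.

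Call step $t$ *new* if $i_t\notin\{i_0,\dots,i_{t-1}\}$, and *old* otherwise. A term of (7) vanishes unless each of its edges $\{j_t,i_t\}$ occurs at least twice. New steps use distinct edges, so a non-zero term has at least $m$ old steps. Moreover, $|\mathbb E(A_{ij}-p_{ij})^r|\le p_{ij}\le1$ for $r\ge2$, so by independence the term is at most

$$\prod_{t\ \mathrm{new}}\frac{p_{j_ti_t}}{\bar d_{j_t}}\ \prod_{t\ \mathrm{old}}\frac1{\bar d_{\min}}.$$

Fix $i_0$ and the set of old steps, which can be done in at most $n4^m$ ways. Drop the constraint $i_{2m}=i_0$ and sum over $i_{2m},\dots,i_1$ in that order. A new step contributes at most $\sum_ip_{j_ti}/\bar d_{j_t}=1$. An old step has at most $2m$ possible endpoints and contributes at most $2m/\bar d_{\min}\le1$. Hence (7) is at most

$$n4^m(2m/\bar d_{\min})^m=n8^{-m}\eta^{2m}.$$

Since $\|M\|^{2m}\le\operatorname{tr}M^{2m}$ for symmetric $M$, Markov's inequality gives $\|W\|\le\eta$ and $\|\Delta\|\le\eta$ with probability at least $1-2n8^{-m}$.

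On this event we rescale, as in Oliveira (2009). The diagonal matrix $J=(I+\Delta)^{1/2}$ satisfies $\|J-I\|\le\eta$ and $J(I-L)J=\mathcal D^{-1/2}A\mathcal D^{-1/2}=I-\mathcal L+W$. By (6),

$$\|L-\mathcal L\|\le\|W\|+\|J(I-L)J-(I-L)\|\le\eta+2\eta+\eta^2\le4\eta.\qquad\square$$

**Proof of Lemma 2.** Let $S=K^{1/2}\widehat\Sigma K^{1/2}$ and $u=5\sqrt{n/T}\le1/4$. For a unit vector $x$, the variable $Tx'Sx$ is $\chi^2_T$. We have $\mathbb Ee^{s(\chi_1^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$ for $|s|\le1/4$, so Markov's inequality with $s=\pm u/4$ gives

$$\mathbb P\big(|x'(S-I)x|>u\big)\le2e^{-Tu^2/8}=2e^{-25n/8}.$$

A maximal $1/4$-separated subset of the unit sphere has at most $9^n$ points, because the balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$. As $9e^{-25/8}<1/2$, with probability at least $1-2^{1-n}$ we have $|x'(S-I)x|\le u$ at all of these points.

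Every unit vector is within $1/4$ of one of them, so $\|S-I\|\le u+\frac12\|S-I\|$. Thus $\|S-I\|\le2u\le1/2$, and so $S$ is invertible with $\|S^{-1}-I\|\le4u$. The lemma follows from the identity

$$\widehat\Sigma^{-1}-K=K^{1/2}(S^{-1}-I)K^{1/2}.\qquad\square$$

**Proof of Lemma 3.** Let $\varepsilon=\|\widehat M-M\|$ and $P=I-\mathcal U\mathcal U'$. Let $\hat u$ be the column of $\widehat U$ for the index $j\in\mathcal I$. Expanding $\hat u$ in the eigenvectors of $M$, and then using Weyl's inequality, we get

$$g\|P\hat u\|\le\|M\hat u-\lambda_j(M)\hat u\|\le\varepsilon+|\lambda_j(\widehat M)-\lambda_j(M)|\le2\varepsilon.$$

The singular values $\psi_s$ of $\mathcal U'\widehat U$ lie in $[0,1]$. Therefore

$$\|\widehat U-\mathcal U\mathcal O\|_F^2=2\sum_s(1-\psi_s)\le2\sum_s(1-\psi_s^2)=2\|P\widehat U\|_F^2\le8k\varepsilon^2/g^2.$$

The $i$-th rows of $\widehat U$ and $\mathcal U\mathcal O$ are $a\widehat X_{i\bullet}$ and $h\,\mathcal C_{i\bullet}$, with lengths $a\ge0$ and $h\ge\sqrt{\mu/n}$. By the triangle inequality and its reverse,

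$$h\|\widehat X_{i\bullet}-\mathcal C_{i\bullet}\|\le|h-a|+\|a\widehat X_{i\bullet}-h\,\mathcal C_{i\bullet}\|\le2\|(\widehat U-\mathcal U\mathcal O)_{i\bullet}\|.$$

Finally, $\mathcal C$ is a candidate in step 3 of the algorithm, so $\|\widehat C-\mathcal C\|_F\le2\|\widehat X-\mathcal C\|_F$. With (2), these bounds give

$$|\mathscr M|\le2\|\widehat C-\mathcal C\|_F^2\le8\|\widehat X-\mathcal C\|_F^2\le\frac{32n}\mu\|\widehat U-\mathcal U\mathcal O\|_F^2\le\frac{256nk\varepsilon^2}{\mu g^2}.\qquad\square$$

**Proof of Theorem 1.** Rescaling the data does not change $\mathscr M$, so take $\sigma=1$. We have $\mu\le k$ because $\sum_i\theta_i/w_{z_i}=k$, and $\gamma\le1$ by (1) and (6). The right side of (4) therefore exceeds one if $T<400n$, and we may assume $T\ge400n$.

By (6), $\|K\|\le1+2\phi$ for every graph. Apply Lemma 1, and apply Lemma 2 conditionally on $A$. With the stated probability,

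$$\|\widehat\Sigma^{-1}-\mathcal K\|\le20(1+2\phi)\sqrt{n/T}+32\phi\sqrt{m/\bar d_{\min}}.$$

The top $k$ eigenvectors of $\widehat\Sigma$ are the bottom $k$ eigenvectors of $\widehat\Sigma^{-1}$. By (1), Lemma 3 applies with $M=\mathcal K$, $\widehat M=\widehat\Sigma^{-1}$, $\mathcal I=\{1,\dots,k\}$ and $g=\phi\gamma$, and this proves (4). For (5), take $m=\lceil\log n\rceil$, so that $2n8^{-m}\le2/n$. $\square$

**Proof of Theorem 2.** Again take $\sigma=1$, $T\ge400n$ and $m=\lceil\log n\rceil$. Put $K_Q=(K^{-1}+QQ')^{-1}$ and $\mathcal K_Q=(\mathcal K^{-1}+QQ')^{-1}$. By (6), both have norm at most $1+2\phi$, while $K^{-1}$ and $\mathcal K^{-1}$ have norm at most one. The identity

$$K_Q-\mathcal K_Q=K_QK^{-1}(K-\mathcal K)\mathcal K^{-1}\mathcal K_Q$$

then gives $\|K_Q-\mathcal K_Q\|\le\phi(1+2\phi)^2\|L-\mathcal L\|$. By Lemma 1, and by Lemma 2 applied to $K_Q$ conditionally on $A$, with probability $1-O(1/n)$,

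$$\|\widehat\Sigma^{-1}-\mathcal K_Q\|=O\Big(\sqrt{n/T}+\sqrt{\log n/(n\rho_n)}\Big).$$

By (1) and the orthogonality assumptions, each $q_r$ is an eigenvector of $\mathcal K_Q$ with eigenvalue $\big((1+\phi)^{-1}+\|q_r\|^2\big)^{-1}\le1/(1+\kappa)$. The columns of $\mathcal U$ are eigenvectors with eigenvalues in $[1,1+\phi-\phi\gamma]$, and all remaining eigenvalues equal $1+\phi$. The result follows from Lemma 3 with $M=\mathcal K_Q$, $\widehat M=\widehat\Sigma^{-1}$, $\mathcal I=\{R+1,\dots,R+k\}$ and $g=\min\{\phi\gamma,\kappa/(1+\kappa)\}$. $\square$
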